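# How Many Clusters Must Be Aligned Together? Local-to-Global Bounds for Hierarchical Wasserstein Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Wasserstein alignment seeks one orthogonal map that carries each cluster of a dataset onto its partner in another. Its original guarantees examine one or two clusters at a time. We ask how many clusters must be examined together when point correspondences are unknown. Suppose each cluster has $n$ points in $\mathbb R^D$, and any $k$ matched pairs can be aligned by a common map, each with 2-Wasserstein error at most 1. For large $n\ge D^D$ and a fixed target error $K\ge6$, we show that $k=\Theta(D\log n)$ is necessary and sufficient to guarantee a global alignment with mean error at most $K$. For the root-mean-square error, which is the hierarchical objective, the same threshold holds up to a factor $\log^2(D\log n)$. Guaranteeing error at most $K$ on every cluster takes $k=n^{\Theta(D)}$. For large $n\ge D^2$ and a large enough constant $K$, we determine the threshold for the mean error up to a factor $\log D\cdot\log(D\log n)$. No bound depends on the number of clusters or on their conditioning.

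## 1 Introduction

Cluster structure allows a large alignment problem to be broken into small ones. Lee, Dabagia, Dyer and Rozell [1] built Hierarchical Wasserstein Alignment (HiWA) on this idea: each pair of clusters proposes a transformation, and a consensus step merges the proposals. Their analysis is also local. Their correspondence criterion uses the costs of aligning single clusters, each with its own transformation. Their perturbation bound uses Gram matrices of pairs of clusters and assumes known point correspondences.

Without those correspondences, a nearly symmetric cluster has many good alignments, and the choices made for different clusters may conflict. A natural remedy is to align $k$ clusters jointly. We determine how far this remedy can go.

For exact congruence, some $k$ depending only on $D$ is enough [2]. We show that this fails for approximate alignment, even in the plane. We construct data in which any subfamily of order $D\log n$ clusters aligns well, although every global transformation fails on a third of the clusters. We then prove an upper bound for arbitrary data that matches this for the mean error when $n\ge D^D$. Finally, we show that controlling the worst cluster takes exponentially more clusters than controlling the average.

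## 2 Background and related work

**Wasserstein Procrustes.** Joint optimization over a coupling and an orthogonal map is studied in [3, 4]. The perturbation bound of [1] rests on [5], where points are already matched. Coresets for alignment [6, 7] reduce the number of points in a single pair of clouds. Our question concerns many clouds, each with its own unknown matching.

**Helly theorems.** The maps that align a pair of clusters exactly form a coset of a closed subgroup of $O(D)$. The closest earlier result is due to Domokos and Szabó [2]: closed cosets in a compact Lie group have a finite Helly number. Approximate alignments do not form cosets. They are also not convex, so approximate Helly theorems for convex sets [8, 9] do not apply. We know of no earlier bounds for the problem considered here.

**Tools.** Our examples encode random parity systems, a standard source of local consistency with global inconsistency [10]. The upper bound borrows the following ideas:

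- counting ordered subproducts, as in Cayley graph sparsification [11];
- the exhaustion argument of Nikishin's theorem [12];
- lifting Wasserstein random walks to Euclidean space [13], and splitting them into forward and backward martingales [14];
- symmetrization [15], matrix concentration [16] and leverage sampling [17].

## 3 Locally consistent clusters

**Preliminaries and notation.** Let $D,n\ge2$, and let $X_i,Y_i\in\mathbb R^{D\times n}$, $i\in[S]$, be clusters. Repeated points are allowed. The 2-Wasserstein distance between their empirical measures is
$$W(X,Y)=\min_\Pi n^{-1/2}\|X-Y\Pi\|_F ,$$
where $\Pi$ ranges over permutation matrices. Up to a factor $1/D$, the unregularized objective of [1] is
$$\sum_{i,j}P_{ij}\,W(RX_i,Y_j)^2, \tag{1}$$
where $R\in O(D)$ and $P\ge0$ has row and column sums $1/S$. Put
$$f_i(R)=W(RX_i,Y_i),\qquad \mathcal A(I)=\{R\in O(D): f_i(R)\le1\text{ for all }i\in I\}.$$
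Let $\sigma$ be the uniform probability measure on $[S]$, and set
$$H=D\log n+D^2\log D .$$
Thus $H\le 2D\log n$ when $n\ge D^D$. In estimates, $c$ and $C$ denote positive absolute constants whose values may change.

**Overview.** Call the family *$k$-consistent* if $\mathcal A(I)\ne\emptyset$ whenever $|I|\le k$. The tolerance 1 is a choice of units. Let $k_p(K)$ be the least $k$ such that every $k$-consistent family, with any number of clusters, admits an $R$ with $\|f(R)\|_{L^p(\sigma)}\le K$. The cases $p=1,2,\infty$ describe the mean error, the square root of (1) at the diagonal pairing, and the worst cluster.

## 4 Limits of cluster-based guarantees

We begin with the obstruction. Complete proofs are in the Supplementary Materials.

**Theorem 4.1 (Locally alignable, globally misaligned).** *Let $K\ge2$ and $n\ge\max(D^2,K^C)$. There is a family that is $k$-consistent for all $k\le cD\log n/\log K$, and in which every $R\in O(D)$ has $f_i(R)>K$ for at least a third of the indices $i$.*

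*For any prescribed $B\ge K$, one can also ensure $\min_RW(RX_i,Y_j)\ge B$ for all $i\ne j$. Then (1) is at least $K^2/3$ for every $P$ and $R$.*

*Proof sketch.* Write a rotation angle in each of $\lfloor D/2\rfloor$ planes in base $q=O(K)$. A highly symmetric cluster can test the parity of any three of the leading digits. We impose a random system of such tests (Section A). ∎

The single-cluster costs in this example favor the diagonal pairing by an arbitrarily large margin, and all matched costs are at most 1. The alignment is nevertheless poor. Our next result shows that such examples cannot be pushed much further.

**Theorem 4.2 (Local-to-global alignment).**

*(a) Let $0<\eta\le1$ and $k\ge CH/\eta^2$. Every $k$-consistent family admits $R\in O(D)$ with*
$$\sigma\{i:f_i(R)>r\}\le\frac{\eta}{r^2}\quad\text{for all }r\ge2,\qquad \max_if_i(R)\le6H .$$

*(b) Let $k\ge CD\log(nD)\log D\log H$. Every $k$-consistent family admits $R\in O(D)$ with $\sigma\{i:f_i(R)>r\}\le C/r^2$ for all $r>0$, and $\max_if_i(R)\le H^C$.*

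*Proof sketch.* A union bound controls most clusters, so the difficulty lies in rare clusters with large errors. Two local solutions differ by an approximate symmetry. Multiplying such symmetries at random turns rare large errors into frequent ones, which a sample detects. This requires a sample at every error scale. For (a), we show that the packing numbers at different scales multiply, so all samples together have size $O(H/\eta^2)$ (Section B). ∎

Removing the last few badly aligned clusters is much more expensive.

**Theorem 4.3 (The worst cluster).** *For $K\ge6$ we have $k_\infty(K)\le CKe^{CH/K}$. If also $n\ge\max(D^2,K^{CK^2})$, then*
$$k_\infty(K)\ge n^{cD/(K^4\log K)} .$$

*Proof sketch.* Parity tests force a nonzero digit in each of many groups. For every possible choice of these digits, one cluster rejects that choice, but a random choice passes exponentially many such clusters. The upper bound counts subproducts (Section C). ∎

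**Corollary 4.4 (Thresholds).** *Fix $K\ge6$, and let $n\ge D^D$ be large in terms of $K$. With implied constants depending only on $K$,*
$$k_1(K)=\Theta(D\log n),\qquad D\log n\lesssim k_2(K)\lesssim D\log n\,\log^2(D\log n),\qquad k_\infty(K)=n^{\Theta(D)} .$$
*If $K$ is a large enough constant and $n\ge D^2$ is large, then*
$$D\log n\lesssim k_1(K)\lesssim D\log n\,\log D\,\log(D\log n).$$

*Proof.* For the lower bounds on $k_1$ and $k_2$, apply Theorem 4.1 with $3K$. Integrating the tail in Theorem 4.2(a) gives mean error at most $2+\eta/2$ and mean squared error at most $4+2\eta\log(3H)$. Take $\eta=1$ and $\eta=1/(2\log(3H))$, respectively. The remaining claims follow from Theorems 4.3 and 4.2(b). ∎

## 5 Conclusion

For large clusters with unknown point correspondences, a constant-factor guarantee based on the alignability of subfamilies needs order $D\log n$ clusters at a time. This order suffices for the mean error when $n\ge D^D$. These are worst-case existence results, and they do not provide an efficient algorithm. The logarithmic gaps in Corollary 4.4 remain open, as does the dependence on $K$ in Theorem 4.3.

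# Supplementary Materials

## A Proof of Theorem 4.1

### A.1 Part 1: Storing bits in a rotation

Let $q\ge4$ be even and $n\ge\max(D^2,q^{13})$. Let $s$ be the largest integer with $q^{13s}\le n$, and put $M=q^s$. Fix $\lfloor D/2\rfloor$ orthogonal planes, and let $R_\theta$ rotate plane $p$ by $2\pi\theta_p$. Let $\Gamma=(M^{-1}\mathbb Z/\mathbb Z)^{\lfloor D/2\rfloor}$, and write $|x|_{\mathbb T}$ for the distance from $x$ to $\mathbb Z$.

A *variable* is a pair $v=(p,l)$ with $0\le l<s$. Its character is $\chi_v(\theta)=q^l\theta_p \bmod 1$. The number of variables is
$$\nu=\lfloor D/2\rfloor s\ge \frac{D\log n}{78\log q}.$$
For $b\in\{0,1\}^\nu$, define $\theta(b)\in\Gamma$ by $\theta(b)_p=\frac12\sum_lb_{(p,l)}q^{-l}$. Since $q$ is even,
$$|\chi_v(\theta(b))-b_v/2|_{\mathbb T}\le1/q. \tag{2}$$

A *test* is a pair of clouds $(X^\circ,Y^\circ)$ in the span of the planes, of equal size at most $n/2$. Set $\mathrm{up}(\theta)=W(R_\theta X^\circ,Y^\circ)$. Let $\mathrm{low}(\theta)$ be the root mean square of $\operatorname{dist}(R_\theta x,Y^\circ\cup\{0\})$ over $x\in X^\circ$.

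**Lemma A.1 (Character tests).** *Let $\chi(\theta)=\sum_{p\in F}a_p\theta_p$, where $1\le|F|\le3$ and the $a_p$ are integers in $(0,M)$. For $y\in\{0,\frac12\}$ and a weight $\lambda>0$, there is a test such that, with $e=|\chi(\theta)-y|_{\mathbb T}$,*
$$\mathrm{low}(\theta)\ge2\lambda e,\qquad \mathrm{up}(\theta)\le2\pi\lambda(e+4/q).$$

*Proof.* Say $1\in F$. Let $\Phi$ be the kernel of $\chi$ in $((a_1M^3)^{-1}\mathbb Z/\mathbb Z)^F$, so $|\Phi|\le M^{12}\le n/2$. Choose a real vector $\psi$ with $\chi(\psi)=y$, and put
$$X^\circ=\{\lambda\|a\|_2(e^{2\pi i\phi_p})_{p\in F}:\phi\in\Phi\},\qquad Y^\circ=R_\psi X^\circ .$$
Recall that $4|x|_{\mathbb T}\le|e^{2\pi ix}-1|\le2\pi|x|_{\mathbb T}$.

The angle vectors of a point of $R_\theta X^\circ$ and a point of $Y^\circ$ are at distance at least $e/\|a\|_2$ on the flat torus. The points are therefore at least $4\lambda e$ apart. Each has norm at least $\lambda\ge2\lambda e$. This gives the first bound.

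For the second, $\theta-\psi$ is within $e/\|a\|_2$ of a point in the kernel of $\chi$ on the torus. Round the coordinates of that point, other than the first, to multiples of $M^{-3}$. Adjust the first coordinate to stay in the kernel. This moves the point by at most $2M^{-2}$ and puts it in $\Phi$. Translation by this element of $\Phi$ gives a matching whose distances are at most $2\pi\lambda(e+2\|a\|_2M^{-2})$. Finally, $\|a\|_2\le2M$ and $M\ge q$. ∎

### A.2 Part 2: Excluding other transformations

**Lemma A.2 (Anchoring).** *Given finitely many tests and $B>0$, there are $n$-point clusters, one pair per test, with the following properties.*

1. *$f_i(R_\theta)\le\mathrm{up}_i(\theta)$ for all $\theta\in\Gamma$.*
2. *For every $R\in O(D)$, some $\theta\in\Gamma$ satisfies $f_i(R)\ge(\mathrm{low}_i(\theta)-1)/2$ for all $i$.*
3. *$W(RX_i,Y_j)\ge B$ for all $R$ and all $i\neq j$.*

*Proof.* In plane $p$, place two regular $M$-gons centered at the origin. One has radius $2p-1$ and a vertex at angle 0. The other has radius $2p$ and a vertex at angle $\pi/(2M)$. The union $\Omega$ of all these polygons has at most $DM\le n/2$ points. An orthogonal symmetry of $\Omega$ preserves each polygon, and the two polygons in a plane share no reflection axis. So the symmetries of $\Omega$ act on the planes exactly as the maps $R_\theta$, $\theta\in\Gamma$.

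Form $X_i$ from three parts: copies of $X_i^\circ$ filling between $n/4$ and $n/2$ columns, the dilate $iL\Omega$ for a large $L$, and zero columns. Form $Y_i$ in the same way. Property 1 is immediate. Property 3 holds for large $L$, because $\sqrt n\,W(RX_i,Y_j)\ge|\|X_i\|_F-\|Y_j\|_F|$.

Let $\mathcal U$ be the set of $R$ for which some $\theta\in\Gamma$ has $\|Rx-R_\theta x\|<1$ at all test points $x$. For large $L$, every rotated test point is closer to the origin than to any anchor point. For $R\in\mathcal U$, property 2 follows by charging each test point its distance to the nearest target point.

The complement of $\mathcal U$ is compact and contains no symmetry of $\Omega$. On it, the Wasserstein distance between the zero-padded $\Omega$ and its image is bounded away from zero. Hence all $f_i(R)\to\infty$ uniformly there as $L\to\infty$, and property 2 holds with any $\theta$. ∎

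### A.3 Putting everything together

Take $\lambda=8(K+1)$, and let $q$ be the least even integer that is at least $44\lambda$. The hypothesis on $n$ gives $s\ge3$. Draw $S=60\nu$ independent uniform triples $T_i$ of distinct variables, and independent uniform targets $y_i\in\{0,\frac12\}$.

If $j$ triples have incidence vectors summing to zero modulo 2, they cover at most $3j/2$ variables. For $j\le\nu/2$, the expected number of such collections is at most
$$\Big(\frac{60e\nu}{j}\Big)^j\Big(\frac{2e\nu}{3j}\Big)^{3j/2}\Big(\frac{3j}{2\nu}\Big)^{3j}=\big(C\sqrt{j/\nu}\big)^j .$$
For a small absolute $c_0$, the sum over $1\le j\le c_0\nu$ is below 1. Fix triples for which any set of at most $c_0\nu$ is linearly independent over $\mathbb F_2$.

Now fix $x\in(\frac1{24}\mathbb Z/\mathbb Z)^\nu$. The events $|\sum_{v\in T_i}x_v-y_i|_{\mathbb T}\ge\frac14$ are independent, and each has probability at least $\frac12$. By Hoeffding's inequality, fewer than $S/3$ occur with probability at most $e^{-S/18}<24^{-\nu}$. Fix targets for which this happens for no $x$. Rounding the values $\chi_v(\theta)$ to this grid shows that every $\theta$ has
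$$\Big|\sum_{v\in T_i}\chi_v(\theta)-y_i\Big|_{\mathbb T}\ge\tfrac18\quad\text{for at least }S/3\text{ indices }i. \tag{3}$$

Apply Lemma A.1 to the characters $\sum_{v\in T_i}\chi_v$ with targets $y_i$, and then apply Lemma A.2. By (3), every $R$ has $f_i(R)\ge(\lambda/4-1)/2>K$ for at least $S/3$ indices. For each such $i$, all costs in row $i$ of (1) are at least $K^2$, which gives the bound $K^2/3$.

If $|I|\le c_0\nu$, solve $\sum_{v\in T_i}b_v=2y_i$ over $\mathbb F_2$ for $i\in I$. By (2), $f_i(R_{\theta(b)})\le14\pi\lambda/q\le1$ for all $i\in I$. ∎

## B Proof of Theorem 4.2

For $u\in O(D)$, put $\rho_j(u)=W(uX_j,X_j)$. Orthogonal invariance and the triangle inequality give $\rho_j(u^{-1})=\rho_j(u)$, $\rho_j(uv)\le\rho_j(u)+\rho_j(v)$, and
$$|f_j(R)-f_j(R')|\le\rho_j(R^{-1}R')\le f_j(R)+f_j(R').$$
Define $\mathcal B(I)=\{u:\rho_i(u)\le2\text{ for all }i\in I\}$. Then $R^{-1}R'\in\mathcal B(I)$ whenever $R,R'\in\mathcal A(I)$.

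For a list $J$ of indices, with repetitions allowed, set
$$d_J(u)=\Big(\frac1{|J|}\sum_{j\in J}\rho_j(u)^4\Big)^{1/4},\qquad d_\emptyset=0 .$$
This function is also symmetric and subadditive. The $d_J$-distance between $z$ and $z'$ is $d_J(z^{-1}z')$. The *diameter* of a subset of $O(D)$ refers to the distance $\max_j\rho_j(z^{-1}z')$.

Write $\Sigma_j=X_jX_j^\top/n$ and $Q_J=\sum_{j\in J}\Sigma_j$. Determinants and inverses are taken on the span of all source points. We assume that its dimension $d$ is positive, since otherwise all $f_j$ are constant and the upper bounds are trivial.

### B.1 Part 1: Counting approximate symmetries

**Lemma B.1.** *There is a list $I_0$ of length $2D$, with $Q_{I_0}$ invertible, such that for all $r\ge1$ the set $\{z:d_{I_0}(z)\le r\}$ has both of the following partitions:*

1. *one into at most $(2Dn)^{2D}$ cells of diameter at most $4D^2r$;*
2. *one into at most $N(r)=(2Dn)^{2D}(33D^2r)^{D^2}$ cells of diameter at most $\frac14$.*

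*Proof.* Choose $I_0$ to maximize $\det Q$, where $Q=Q_{I_0}$. The maximum is positive. Some entry $i$ has $\operatorname{tr}(Q^{-1}\Sigma_i)\le\frac12$, so $Q'=Q-\Sigma_i$ has $\det Q'\ge\frac12\det Q$. For every $j$, maximality gives
$$\det Q\ge\det(Q'+\Sigma_j)\ge\det Q'\,\big(1+\operatorname{tr}(Q'^{-1}\Sigma_j)\big).$$
Thus $\Sigma_j\preceq Q'\preceq Q$. With $Z=n^{-1/2}[X_i]_{i\in I_0}$, it follows that $\rho_j(z^{-1}z')\le\|zZ-z'Z\|_F$ for every $j$.

Suppose $d_{I_0}(z)\le r$. For some permutation $\Pi$, the matrix $E=zZ-Z\Pi$ has $\|E\|_F^2\le2Dr^2$. Give column $a$ the weight $w_a=(\|E_a\|^2+r^2/n)^{1/2}$, so that $\sum_a w_a^2\le4Dr^2$.

Choose a set $T$ of $d$ columns maximizing $|\det Z_T|/\prod_{a\in T}w_a$, and write $Z=Z_TG$. Cramer's rule gives $|G_{ab}|\le w_b/w_a$. Column $b$ of $E_TG$ therefore has norm at most $dw_b$, and
$$\|zZ-(Z\Pi)_TG\|_F=\|E_TG\|_F\le2D^2r .$$
The matrix $(Z\Pi)_TG$ depends only on $T$ and the partners of its columns. There are at most $(2Dn)^{2D}$ choices, which proves part 1.

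The matrices $zZ$ lie in a space of dimension at most $D^2$. In that space, a ball of radius $2D^2r$ is covered by at most $(1+32D^2r)^{D^2}$ balls of radius $\frac18$. This proves part 2. ∎

Since $\log H=2\log D+\log(H/D^2)\le3H/D^2$, we have
$$\log N(r)=O(H)\quad\text{whenever }r=O(H). \tag{4}$$

**Lemma B.2.** *Let $h\ge t\ge1$ be integers. Suppose $\{z:d_{I_0}(z)\le2t\}$ splits into fewer than $\binom ht$ cells of diameter at most $\Delta$. Then some $I\supseteq I_0$ with $|I|<2D+h$ has $\rho_j(u)\le4t+\Delta$ for all $j$ and all $u\in\mathcal B(I)$. If the family is $(|I|+1)$-consistent, every $R\in\mathcal A(I)$ has $\max_jf_j(R)\le4t+\Delta+1$.*

*Proof.* Start with $I=I_0$. While some $u\in\mathcal B(I)$ and some $j$ violate the bound, add $j$ to $I$. Suppose this happens $h$ times, with pairs $(u_a,j_a)$. Then $\rho_{j_a}(u_b)\le2$ for $b>a$.

For each $t$-subset of $[h]$, multiply the corresponding $u_a$ in increasing order. Every such product has $d_{I_0}\le2t$. If two subsets first differ at $a$, their products have the forms $wu_av$ and $wv'$, where $v,v'$ are products of at most $t$ later elements. Their $\rho_{j_a}$-distance is at least $\rho_{j_a}(u_a)-4t>\Delta$. So all $\binom ht$ products lie in different cells, a contradiction.

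For the last claim, compare $R$ with an element of $\mathcal A(I\cup\{j\})$. ∎

### B.2 Part 2: Amplifying rare errors

Put $\kappa=30$.

**Lemma B.3.** *Let $I\subseteq[S]$, let $\tau$ be a probability measure on $[S]$, and let $r>0$, $0<\beta<1$ and $\delta\in\mathbb N$. At least one of the following holds.*

*(i) There is a set $E$ with $\tau(E)\le\beta$ such that every $u\in\mathcal B(I)$ has $\tau\{j\notin E:\rho_j(u)>r\}\le\beta/\delta^2$.*

*(ii) For every measure $\omega$ on $I$ of mass at most 3, some $z\in O(D)$ has*
$$\int\rho_i(z)^4\,d\omega(i)\le(\kappa\delta)^4,\qquad\tau\{j:\rho_j(z)>r/3\}\ge\beta/6 .$$

*Proof.* Suppose (i) fails. Starting from $E=\emptyset$, repeatedly add a set $\{j:\rho_j(u)>r\}$, with $u\in\mathcal B(I)$, that contributes new mass greater than $\beta/\delta^2$. After $s\le\delta^2$ steps, using elements $u_1,\dots,u_s$, we have $\tau(E)>\beta$.

Draw symbols independently and uniformly from the $2s$ formal letters $u_a^{\pm1}$ and one stop symbol. Let $z$ be the product of the letters before the first stop. Their number $\ell$ satisfies $\mathbb E\ell^2=8s^2+2s\le10s^2$.

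*Errors on $E$ persist.* Fix $j\in E$ and a letter $u$ with $\rho_j(u)>r$. Call an element large if $\rho_j>r/3$, and let $p=\Pr(z\text{ is large})$. Let $y$ be the product before the first occurrence of either $u$ or stop. Which of these two comes first is a fair coin independent of $y$.

If stop comes first, then $z=y$. Otherwise $z=yuz'$, where $z'$ is a fresh word with the law of $z$, and one of $y,z,z'$ is large. Hence
$$\tfrac12\le\Pr(u\text{ first},\,y\text{ large})+\Pr(u\text{ first},\,z\text{ large})+\tfrac p2=\tfrac{3p}2,$$
because the first term equals $\Pr(\text{stop first},\,z\text{ large})$. So $p\ge\frac13$ for every $j\in E$. Consequently, with probability at least $\frac15$, the element $z$ is large on at least a sixth of the mass of $E$.

*Errors on $I$ grow slowly.* Fix $i\in I$, write $X=X_i$, and use the norm $\|\cdot\|_F/(2\sqrt n)$. Assign to $u_a$ an orthogonal operator $T:Z\mapsto u_aZ\Pi_a$ with $\|TX-X\|\le1$. Assign its inverse to $u_a^{-1}$.

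Condition on $\ell\ge1$, and let $T_1,\dots,T_\ell$ be the operators of the drawn letters. Put $U_a=T_1\cdots T_a$ and $v=\mathbb E(T_1X-X)$. Define
$$\Psi=\sum_{a=1}^\ell U_{a-1}(T_aX-X-v),\qquad\Psi'=\sum_{a=1}^\ell U_a(T_a^{-1}X-X-v).$$
Telescoping gives $\Psi-\Psi'=2(U_\ell X-X)+U_\ell v-v$. Reversing and inverting the letters shows that $U_\ell^{-1}\Psi'$ has the law of $\Psi$.

The partial sums $\Psi_a$ form a martingale with increments of norm at most 2. Thus $\mathbb E\|\Psi_a\|^2\le4a$. Expanding the fourth power gives
$$\mathbb E\|\Psi_{a+1}\|^4\le\mathbb E\|\Psi_a\|^4+40\,\mathbb E\|\Psi_a\|^2+32,$$
so $\mathbb E\|\Psi\|^4\le80\ell^2$. The $L^4$ norm of $U_\ell X-X$ is therefore at most $3\sqrt\ell+1\le4\sqrt\ell$.

Since $\rho_i(z)\le2\|U_\ell X-X\|$, averaging over $\ell$ gives $\mathbb E\rho_i(z)^4\le40960\,\delta^4$. By Markov's inequality, the integral bound in (ii) fails with probability less than $\frac16$. As $\frac16<\frac15$, some $z$ has both properties. ∎

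### B.3 Part 3: Passing through the scales

Put $\gamma=250$, $\delta_a=\gamma^a$ and $r_a=r_0\delta_a$, where $r_0\ge2$ will be chosen later. Let $\beta\le1/(4\gamma^2)$. Start from a set $I\supseteq I_0$ such that all $\rho_j\le\delta_b$ on $\mathcal B(I)$, and set $\sigma_b=\sigma$.

We run stages $a=b,b-1,\dots,0$. Stage $a$ enlarges $I$ until Lemma B.3(i) holds for $(\tau,r,\delta)=(\sigma_a,r_a,\delta_a)$, with some set $E_a$. This property survives later enlargements of $I$. The stage then defines the probability measure
$$\sigma_{a-1}=2\gamma^2\sigma_a|_{E_a}+\big(1-2\gamma^2\sigma_a(E_a)\big)\sigma\ \ge\ \sigma/2 .$$

For the final $I$ and any $u\in\mathcal B(I)$, let $p_a=\sigma_a\{j:\rho_j(u)>r_a\}$. Then $p_0\le2\beta$ and $p_a\le\beta/\delta_a^2+p_{a-1}/(2\gamma^2)$. By induction, $p_a\le2\beta/\delta_a^2$. Using $\sigma\le2\sigma_a$ and the absence of errors above $r_b$, we obtain
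$$\sigma\{j:\rho_j(u)>r\}\le4\gamma^2\beta r_0^2/r^2\qquad(r\ge r_0,\ u\in\mathcal B(I)). \tag{5}$$

The next lemma bounds the total cost of the stages.

**Lemma B.4.** *Let $r_0=L\beta^{-1/4}$ for a large absolute constant $L$, and suppose $\delta_b=O(H)$. All stages can be completed by adding $O(H/\beta)$ indices in total.*

*Proof.* At stage $a$, lists $V_e$ will already have been chosen for $e>a$. Define
$$\mathcal Z_a=\{z:\ d_{I_0}(z)\le\kappa\delta_a,\ \ d_{V_e}(z)\le\kappa2^{e-a}\delta_a\text{ for all }e>a\}.$$
Let $V_a$ be a longest list for which $\mathcal Z_a$ contains a set $\mathcal P_a$ of at least $\exp(\beta|V_a|/448)$ elements with pairwise $d_{V_a}$-distances greater than $\delta_a$. The empty list qualifies, and Lemma B.1 bounds the length. Put $m=|V_a|+\lceil200/\beta\rceil$.

*A sample of length $m$ suffices.* We claim that for some list $J$ of length $m$, no $z\in\mathcal Z_a$ satisfies both
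$$d_J(z)\le\kappa\delta_a\quad\text{and}\quad\sigma_a\{j:\rho_j(z)>r_a/3\}\ge\beta/6. \tag{6}$$
Suppose instead that every $J$ has such an element $z=z(J)$. Draw $J,J'$ independently from $\sigma_a^m$. By Chebyshev's inequality, with probability at least $\frac12$, at least $\beta m/12$ entries of $J'$ have $\rho_j(z)>r_a/3$.

The concatenation $JJ'$ is longer than $V_a$. So $\mathcal Z_a$ has a $\delta_a$-net for $d_{JJ'}$ with fewer than $\exp(\beta m/224)$ elements, which we choose to depend only on the multiset $JJ'$. Let $z'$ be a net point within $\delta_a$ of $z$.

At most $2\cdot12^4\beta m/L^4$ entries of $JJ'$ have $|\rho_j(z)-\rho_j(z')|>r_a/12$. At most $(12\kappa)^4\beta m/L^4$ entries of $J$ have $\rho_j(z)>r_a/12$. Choose $L$ so that both counts are at most $\beta m/100$. Mark the entries with $\rho_j(z')>r_a/4$. On the event above, $J'$ has at least $\beta m/14$ marks and $J$ has at most $\beta m/50$.

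Now swap corresponding entries of $J$ and $J'$ using independent fair coins. This preserves their joint law and the net. For a fixed net point, the total number $w$ of marks is unchanged. The imbalance just described requires $w\ge\beta m/14$ and a difference of at least $w/2$ between the two lists. By Hoeffding's inequality, its probability is at most $\exp(-w/8)\le\exp(-\beta m/112)$. A union bound gives $\frac12\le\exp(-\beta m/224)$, which is false. This proves the claim.

Add $J$ and $V_a$ to $I$. Let $\omega$ be the sum of the uniform probability measures on $J$, on $I_0$, and on the nonempty $V_e$ with $e>a$, the last weighted by $2^{a-e}$. Its mass is at most 3. Lemma B.3(ii) would give an element of $\mathcal Z_a$ satisfying (6). Hence (i) holds, and the stage is complete.

*The packing numbers multiply.* Consider all products $z_bz_{b-1}\cdots z_0$ with $z_a\in\mathcal P_a$. For each $e$,
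$$d_{V_e}(z_{e-1}\cdots z_0)\le\kappa\delta_e\sum_{i\ge1}(2/\gamma)^i\le\delta_e/4 .$$
If two choices first differ at index $e$, reading from the left, their products have $d_{V_e}$-distance greater than $\delta_e/2\ge\frac12$. All products have $d_{I_0}\le2\kappa\delta_b$. Lemma B.1 and (4) now give
$$\frac\beta{448}\sum_a|V_a|\le\sum_a\log|\mathcal P_a|\le\log N(2\kappa\delta_b)=O(H).$$
There are $O(\log H)$ stages, so at most $\sum_a(2|V_a|+\lceil200/\beta\rceil)=O(H/\beta)$ indices are added. ∎

### B.4 Putting everything together for part (a)

**Lemma B.5.** *Suppose that for every probability measure $\tau$ on $[S]$, some $R'\in\mathcal A(I)$ has $\tau\{j:f_j(R')>K_0\}\le\frac12$. Then every $R\in\mathcal A(I)$ satisfies*
$$\sigma\{j:f_j(R)>r+K_0\}\le2\sup_{u\in\mathcal B(I)}\sigma\{j:\rho_j(u)>r\}.$$

*Proof.* There are finitely many sets $\{j:f_j(R')>K_0\}$. The minimax theorem therefore gives a random $R'\in\mathcal A(I)$ with $\Pr(f_j(R')\le K_0)\ge\frac12$ for every $j$. If $f_j(R)>r+K_0$, then $\rho_j(R^{-1}R')>r$ with probability at least $\frac12$. Average over $j$. ∎

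Set $\sqrt\beta=\eta/(32\gamma^2L^2)$. Apply Lemma B.2 with $t=\lfloor H\rfloor$, $\Delta=\frac14$ and $h=\lfloor tN(2t)^{1/t}\rfloor+1$. By (4), $h=O(H)$. We obtain $\rho_j\le5H$ on $\mathcal B(I)$ and $f_j\le6H$ on $\mathcal A(I)$.

Take the least $b$ with $\delta_b\ge5H$, and enlarge $I$ by Lemma B.4. Then $|I|=O(H/\beta)$, and the right side of (5) equals $\eta/(8r^2)$.

By Lemma B.1 and a translation, $\mathcal A(I)$ splits into at most $N(2)$ cells, on each of which every $f_j$ varies by at most $\frac14$. Choose a representative of each cell. Given $\tau$, a union bound provides a list $J$ of length $\lceil(1+\log N(2))/\beta\rceil$ that meets every set $\{j:f_j(R'')>\frac32\}$ of $\tau$-measure greater than $\beta$, where $R''$ ranges over the representatives.

Since $k\ge CH/\eta^2$, there is an $R'\in\mathcal A(I\cup J)$. Its representative has errors at most $\frac54$ on $J$. Therefore
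$$\tau\{j:f_j(R')>2\}\le\beta. \tag{7}$$
In particular, Lemma B.5 applies with $K_0=2$.

Let $R$ be the map given by (7) for $\tau=\sigma$. For $r\ge2r_0$, Lemma B.5 and (5) give
$$\sigma\{j:f_j(R)>r\}\le\frac{\eta}{4(r-2)^2}\le\frac\eta{r^2}.$$
For $2\le r\le2r_0$, (7) bounds the same quantity by $\beta\le4L^2\sqrt\beta/r^2\le\eta/r^2$. ∎

### B.5 Removing the quadratic dependence on dimension

For part (b), we replace the fine cells of Lemma B.1 by a sample of points. We use the following form of matrix Bernstein [16]. Let $G$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\xi$, with $\|\mathbb EG\|\le1$. Then $\|G-\mathbb EG\|\le\frac12$ except with probability $2de^{-c/\xi}$.

**Lemma B.6.** *Let $g_j=f_j$ for all $j$, or $g_j=\rho_j$ for all $j$. Fix $0<\beta\le\frac12$, $\delta>0$ and a probability measure $\tau$ on $[S]$. There is a probability measure $\omega$, supported on $O_\beta(D\log D\log(nD))$ indices, such that for all $z\in O(D)$,*
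$$\int g_j(z)^2\,d\omega(j)\le\delta^2\quad\Longrightarrow\quad\tau\{j:g_j(z)>120\delta/\sqrt\beta\}<\beta .$$

*Proof.* Let $m=\lceil CD\log(2D)/\beta\rceil$ and $\xi=6D/(\beta m)\le1$.

*Covariances.* Draw $J_1\sim\tau^m$, and put $Q_1=Q_{I_0}+Q_{J_1}$ and $x_j=\operatorname{tr}(Q_1^{-1}\Sigma_j)$. For a fresh $j\sim\tau$, exchangeability gives
$$\mathbb E\frac{x_j}{1+x_j}\le\mathbb E\operatorname{tr}\big((Q_1+\Sigma_j)^{-1}\Sigma_j\big)\le\frac Dm .$$
Fix $J_1$ so that $\tau\{j:x_j>\xi\}\le\beta/3$. Let $\tau'$ be $\tau$ conditioned on $x_j\le\xi$, and set $Q_*=Q_1+m\,\mathbb E_{\tau'}\Sigma_j$. By matrix Bernstein, a sample $J$ from $\tau'$ of any length at least $m$ satisfies
$$\tfrac12Q_*\preceq Q_1+\tfrac m{|J|}Q_J\preceq2Q_* \tag{8}$$
with probability at least $0.9$. Fix such a sample $J_2$ of length $m$. Let $F$ be the concatenation $I_0J_1J_2$, so $|F|\le3m$ and $Q_F\succeq Q_*/2$.

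*Labels.* Put $Z=n^{-1/2}[X_j]_{j\in F}$. Consider any $z$ with $\sum_{j\in F}g_j(z)^2\le6m\delta^2$, together with its optimal matchings. Sample $m$ columns of $Z$ with probabilities $p_a=Z_a^\top Q_F^{-1}Z_a/d$, giving them weights $1/(mp_a)$.

With probability at least $0.9$, the weighted sum of their outer products dominates $Q_F/2$. With probability at least $\frac12$, their weighted squared residuals sum to at most $12m\delta^2$. Choose a sample with both properties, and label $z$ by these columns and their partners. There are at most $(3mn)^{2m}$ labels.

If $z,z'$ share a label, the weighted sum of $\|(z-z')Z_a\|^2$ is at most $48m\delta^2$. Hence
$$\operatorname{tr}\big((z-z')Q_*(z-z')^\top\big)\le192m\delta^2. \tag{9}$$
Fix one representative of each label.

*Testing the representatives.* Put $r=60\delta/\sqrt\beta$, and draw $J_3$ from $\tau'$ with length $\lceil Cm\log(mn)/\beta\rceil$. By Chernoff's inequality and a union bound, we can choose $J_3$ to satisfy (8) and the following property. For every representative $z'$ with $\tau'\{j:g_j(z')>r\}\ge\beta/3$, at least a fraction $\beta/6$ of $J_3$ lies in that set.

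Let $\omega$ be the average of the uniform probability measures on $F$ and $J_3$. Suppose $\int g_j(z)^2d\omega\le\delta^2$. Then $z$ has a label, with some representative $z'$. By (8) and (9), the mean of $|g_j(z)-g_j(z')|^2$ is at most $384\delta^2$ on $J_3$ and at most $192\delta^2$ under $\tau'$.

The mean of $g_j(z')^2$ on $J_3$ is thus at most $(\sqrt2+\sqrt{384})^2\delta^2<\beta r^2/6$. It follows that $\tau'\{j:g_j(z')>r\}<\beta/3$. Markov's inequality also gives $\tau'\{j:|g_j(z)-g_j(z')|>r\}<\beta/3$. Adding the mass discarded in forming $\tau'$ proves the lemma. ∎

*Proof of Theorem 4.2(b).* Apply Lemma B.2 to the coarse cells of Lemma B.1, with $t=\lceil2D\log(2Dn)\rceil$, $h=3t$ and $\Delta=8D^2t$. Using $O(D\log(nD))$ indices, this bounds all $\rho_j$ on $\mathcal B(I)$ and all $f_j$ on $\mathcal A(I)$ by $H^C$.

Run the stages of Section B.3 with $b=O(\log H)$ and the absolute constants $\beta=1/(4\gamma^2)$ and $r_0=360\kappa\sqrt{6/\beta}$. At stage $a$, apply Lemma B.6 to $\rho$ with parameters $\beta/6$, $\kappa\delta_a$ and $\sigma_a$. Add the support of the resulting $\omega$ to $I$. The $L^2(\omega)$ norm is at most the $L^4(\omega)$ norm, so Lemma B.3(ii) fails and the stage is complete.

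The final $I$ has size $O(D\log(nD)\log D\log H)$ and satisfies (5). Now apply Lemma B.6 to $f$, with parameters $\frac12$ and $1$. Together with $k$-consistency, it verifies the hypothesis of Lemma B.5 with $K_0=170$. Every $R\in\mathcal A(I)$ therefore has the stated bounds. ∎

## C Proof of Theorem 4.3

### C.1 Part 1: The upper bound

Apply Lemma B.2 with $\Delta=\frac14$,
$$t=\min\{\lfloor(K-2)/4\rfloor,\lfloor H\rfloor\},\qquad h=\lfloor tN(2t)^{1/t}\rfloor+1 .$$
Then $\binom ht\ge(h/t)^t>N(2t)$ and $4t+\Delta+1\le K$. By (4),
$$k_\infty(K)\le2D+h\le CKe^{CH/K},$$
where we also used $D\le H\le Ke^{H/K}$.

### C.2 Part 2: The lower bound

We use the notation of Section A. Put
$$\lambda=2K+2,\qquad g=\lceil40\lambda^2\rceil,\qquad\lambda'=4g(K+1).$$
Let $q$ be the least even integer that is at least $2\pi\lambda'(g+4)$. Then $q=O(K^5)$, and the hypothesis on $n$ gives $s\ge g$. In each plane, form $\lfloor s/g\rfloor$ disjoint groups of $g$ variables. The total number of groups is $G\ge\nu/(2g)$.

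Apply Lemma A.2 to the following tests.

1. For each variable $v$, the test of Lemma A.1 for $2\chi_v$, with target 0 and weight $\lambda'$.
2. For each group, the test of Lemma A.1 for the sum of its characters, with target $\frac12$ and weight $\lambda'$.
3. For each transversal $T$, meaning a choice of one variable per group, a test with $X^\circ=Y^\circ$. For each $(p,l)\in T$, this cloud contains $q^l$ equally spaced points on the circle of radius $\lambda q^l$ in plane $p$, each repeated $M/q^l$ times. Its size is $GM\le DM^2\le n/2$.

*No map aligns all clusters.* Suppose all $f_i(R)\le K$. Then some $\theta\in\Gamma$ has $\mathrm{low}_i(\theta)\le2K+1$ for all $i$. By Lemma A.1, every character in a test of type 1 or 2 is within $1/(4g)$ of its target.

The tests of type 1 place each $\chi_v(\theta)$ within $1/(8g)$ of $b_v/2$ for some bit $b_v$. The tests of type 2 then force odd parity in every group. Hence some transversal $T$ has $|\chi_v(\theta)|_{\mathbb T}\ge\frac14$ for all $v\in T$.

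In the test for $T$, every rotated point is at distance at least $4\lambda|\chi_v(\theta)|_{\mathbb T}\ge\lambda$ from its own polygon. It is also at distance at least $\lambda$ from the other polygons and from the origin. Thus $\mathrm{low}(\theta)\ge\lambda>2K+1$, a contradiction.

*Small subfamilies align.* In each group, independently set one uniformly chosen bit to 1. Set all other bits to 0. By (2) and Lemma A.1, all tests of types 1 and 2 have
$$\mathrm{up}(\theta(b))\le2\pi\lambda'(g+4)/q\le1 .$$
For a transversal $T$, let $\varphi$ be the fraction of its bits that equal 1. Matching each polygon to itself gives
$$\mathrm{up}(\theta(b))^2\le\frac{4\pi^2\lambda^2}G\sum_{v\in T}|\chi_v(\theta(b))|_{\mathbb T}^2\le40\lambda^2\Big(\frac\varphi4+\frac1{q^2}\Big).$$
This is at most 1 when $\varphi\le2/g$.

The count $G\varphi$ is binomial with mean $G/g$. By Chernoff's inequality, $\Pr(\varphi>2/g)\le e^{-G/(3g)}\le e^{-\nu/(6g^2)}$. A union bound shows that the family is $k$-consistent for every $k<e^{\nu/(6g^2)}$. Therefore
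$$k_\infty(K)\ge e^{\nu/(6g^2)}\ge n^{cD/(K^4\log K)}. \qquad ∎$$
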